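# Layered CARTopt: a sharp asymptotic rate for random search on lower semi-continuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Robertson, Price and Reale showed that, for a lower semi-continuous objective $f$ and under boundedness conditions, the cluster points of their CARTopt method are almost surely essential local minimizers. Here one function evaluation is added to each iteration, and this conclusion is strengthened to a rate. Let $v(z_k)$ be the volume of the points within a fixed distance of the iterate $z_k$ that are lower than $z_k$. If $f$ is lower semi-continuous and the iterates are bounded, then $v(z_k)$ is $o(1/k)$ in probability and $o(k^{-1}\log\log k)$ with probability one. No continuity, growth condition or restriction on the set of minimizers is needed. Neither rate can be replaced by a prescribed faster one, for any method, even on infinitely differentiable functions with a unique global minimizer. Without lower semi-continuity, every method fails to attain either rate on some function.

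**Keywords** Nonsmooth optimization · Partitioning random search · Rate of convergence · Lower bounds

## 1 Introduction

We seek a local solution of the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is Borel measurable and only its values are available. Throughout, $m$ is Lebesgue measure and $B(z,r)$ is the open ball with center $z$ and radius $r$. Because $f$ may be discontinuous, we use the notion of solution from [14].

**Definition 1** (Essential local minimizer) Let $\mathfrak E(z,r)=\{x\in B(z,r):f(x)<f(z)\}$. A point $z$ is an essential local minimizer of $f$ if $m(\mathfrak E(z,r))=0$ for some $r>0$.

This definition suggests a measure of progress that makes sense for every Borel function.

**Definition 2** (Descent volume) Fix $r>0$. The descent volume at $z$ is $v(z)=m(\mathfrak E(z,r))$. For a sequence of iterates $\{z_k\}$, the number of indices $k$ with $v(z_k)\ge\epsilon$ is denoted by $I(\epsilon)$.

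Robertson, Price and Reale [14] introduced CARTopt, which uses classification trees to estimate where $f$ is low and then samples there. Their main result [14, Theorem 14] assumes that $f$ is lower semi-continuous, that all evaluated points lie in a compact set, and that $\{f(z_k)\}$ is bounded below. It states that each cluster point of $\{z_k\}$ is an essential local minimizer with probability one. A global version appears in [15]. Vicente and Custódio [17] analyzed directional direct search on discontinuous functions. Audet, Bouchet and Bourdin [2, 3] corrected and strengthened that analysis. Their covering step costs one evaluation per iteration, and yields local minimizers under assumptions which include that the domain of $f$ splits into continuity sets, each contained in the closure of its interior. These convergence theorems give no rate.

The natural benchmark for a rate is Pure Random Search (PRS) on a box. If $f$ is constant on no set of positive measure, the fraction of the box that is better than the first $k$ samples is distributed as the least of $k$ uniform variables. It has order $1/k$ in probability, and its almost sure upper envelope has order $k^{-1}\log\log k$ [13]; see [9, 16] for further analysis of random search. Pure adaptive search [19] is much faster, but presumes that the improving set can be sampled directly. Rates for implementable adaptive methods are known under Lipschitz or local smoothness conditions [11, 12], and on average under Wiener measure [5]. The closest result to ours is that of Appel, LaBarre and Radulović [1]. For continuous functions with finitely many global optimizers, their accelerated random search beats PRS by a factor that can be made large through the choice of its parameters.

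We show that lower semi-continuity alone allows a partitioning method to beat the order of PRS by a factor tending to infinity. Our method is CARTopt together with a family of auxiliary partitions, called layers, each with a volume budget. The additional work in an iteration is as follows:

(i) Select a layer at random and draw one point from it.

(ii) If the point is below the layer's threshold, mark the cube containing it as low.

(iii) If the low cubes exceed the budget, discard them, refine the layer's grid and update its threshold.

For lower semi-continuous $f$ and iterates confined to a fixed bounded set, Theorem 12 gives

$$k\,v(z_k)\to0\ \text{in probability},\qquad \frac{k\,v(z_k)}{\log\log k}\to0\ \text{almost surely},\qquad \mathbb E\,I(\epsilon)=o(1/\epsilon).$$

The cluster point conclusion of [14] is retained, and no longer needs any boundedness condition. Theorems 15 and 16 show that these rates are the best available to any method on this class, and that lower semi-continuity cannot simply be omitted. To our knowledge the rates are new even for the class of all continuous functions. They are proved for the modified method, not for the original CARTopt.

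Several ideas are borrowed. Adding one evaluation to strengthen a convergence theorem follows [2, 3]. Volumes of improving sets are used to measure progress in [7, 19]. Theorems giving a strict but arbitrarily slow gain over passive sampling are known in active learning [4, 10]. The resets in (iii) resemble identification in the limit [8], and our lower bounds use a random objective in the manner of slow rate theorems in pattern recognition [6].

Section 2 states the algorithm, and Sect. 3 derives its sampling properties. The convergence theorems are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 concludes.

## 2 Layered CARTopt algorithm

The layers are built on nested grids, scaled by the radius $r$ of Definition 2. This radius is chosen by the user and need not be related to CARTopt's minimum sub-region radius $\delta$.

**Definition 3** (Cubes) A cube of level $\ell\in\{0,1,\dots\}$ is a set $2^{-\ell}r\,(a+[0,1)^n)$ with $a\in\mathbb Z^n$. Cubes of level zero are called root cubes.

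The algorithm keeps an ordered list of the root cubes that have met one of the balls $B(z_k,r)$. Let $\Omega_j$ be the union of the first $j$ cubes on the list, or of all of them if there are fewer than $j$. Each $\Omega_j$ changes only finitely often, and its final value is written $\Omega_j^\infty$.

**Definition 4** (Layer) For $j\ge1$, layer $j$ consists of a level $\ell_j$, a threshold $t_j$, and a low set $\mathcal L_j\subseteq\Omega_j$ which is a union of cubes of level $\ell_j$. Its budget is $4^{-j}r^n$.

```
1. Initialize CARTopt from a point x_0 with f(x_0) finite, giving z_1.
   Choose r > 0, set k = 1, and start with an empty list.
   Every layer j starts with l_j = 0, t_j = f(z_1) and L_j empty.
2. repeat
   (a) Append to the list, in lexicographic order, all unlisted root
       cubes that meet B(z_k, r).
   (b) Select layer j with probability 2^(-j), and toss a fair coin.
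       If it shows heads, or if L_j is empty, draw u_k uniformly from
       Omega_j. Otherwise draw u_k uniformly from L_j. Evaluate f(u_k).
   (c) Perform one CARTopt iteration, and add u_k to its new points.
       Let z_(k+1) be the best of z_k and the new points.
   (d) If f(u_k) < t_j, add to L_j the cube of level l_j containing u_k.
   (e) If m(L_j) > 4^(-j) r^n, reset layer j: increase l_j by one,
       set t_j = f(z_(k+1)), and make L_j empty.
   (f) Increment k.
```

**Fig. 1** Layered CARTopt algorithm

The method is stated in Fig. 1, without a stopping rule. A layer need not be stored until it is first selected. A CARTopt iteration uses a bounded number of evaluations, so orders of convergence are the same in iterations and in evaluations.

Apart from measurability, the only property of Step 2(c) used in the proofs is

$$f(z_{k+1})\le\min\{f(z_k),f(u_k)\}. \tag{2}$$

Any other search could therefore take the place of CARTopt. By (2), the limit $f_\infty=\lim_k f(z_k)$ exists in $[-\infty,\infty)$, and $f(z_k)\le t_j$ for every $j$ at the start of iteration $k$.

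## 3 Sampling the layers

Let $\mathcal F_k$ be the history up to the end of Step 2(a) in iteration $k$. Given $\mathcal F_k$, the point $u_k$ has a density $p_k$. At that moment $m(\Omega_j)\le jr^n$ and $m(\mathcal L_j)\le4^{-j}r^n$. Hence, for every $j$,

$$p_k\ge\frac{2^{-j-1}}{jr^n}\ \text{ on }\Omega_j,\qquad p_k\ge\frac{2^{j-1}}{r^n}\ \text{ on }\mathcal L_j. \tag{3}$$

The first bound provides exploration. The second grows with $j$ and is the source of the acceleration.

### 3.1 Exploration

Let $e_Q$ be the essential infimum of $f$ on a root cube $Q$. Let $\mathcal S$ be the countable family consisting of the sets $\{x\in Q:f(x)\le e_Q\}$ and the sets $\{x\in C:f(x)<q\}$, where $C$ is a cube of any level and $q$ is rational.

**Lemma 5** *With probability one, all of the following hold.*

(a) *If $S\in\mathcal S$, $m(S)>0$ and $S\subseteq\Omega_j^\infty$, then there are infinitely many $k$ at which layer $j$ is selected and $u_k\in S$.*

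(b) *Every root cube $Q$ that is ever listed satisfies $f_\infty\le e_Q$.*

(c) *If such a cube has $m(\{x\in Q:f(x)\le f_\infty\})>0$, then $f(z_k)=f_\infty$ for all large $k$.*

*Proof* We use Lévy's extension of the Borel–Cantelli lemma [18, Sect. 12.15]: if $E_k\in\mathcal F_{k+1}$, then infinitely many $E_k$ occur almost surely on the event $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$.

Fix $j$ and $S$. Once $S\subseteq\Omega_j$, the conditional probability that layer $j$ is selected and $u_k\in S$ is at least $2^{-j-1}m(S)/(jr^n)$. There are countably many pairs $(j,S)$, so (a) follows.

A listed cube $Q$ lies in some $\Omega_j^\infty$. For rational $q>e_Q$, the set $\{x\in Q:f(x)<q\}$ has positive measure. It is sampled by (a), so $f_\infty<q$ by (2). This proves (b).

In the situation of (c) we have $e_Q\le f_\infty$, and hence equality. Thus $\{x\in Q:f(x)\le e_Q\}$ has positive measure and is sampled. From then on $f(z_k)=f_\infty$. $\square$

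### 3.2 Waiting for descent

For a bounded Borel set $A$, put

$$W_k(A)=m(\{x\in A:f(x)<f(z_k)\}).$$

This quantity is non-increasing in $k$.

**Definition 6** (Dense iteration) Iteration $k$ is $(A,\lambda)$-dense if $p_k\ge\lambda$ almost everywhere on $\{x\in A:f(x)<f(z_k)\}$.

By Fubini's theorem, this event and $W_k(A)$ are $\mathcal F_k$-measurable.

**Lemma 7** *Fix a bounded Borel set $A$ and $\lambda,w>0$. Let $Z$ be the number of $(A,\lambda)$-dense iterations $k$ with $W_k(A)\ge w$. Then $\Pr(Z>i)\le e^{-\lambda wi}$ for all integers $i\ge0$, and $\mathbb EZ\le1/(\lambda w)$.*

*Proof* We may assume $w\le m(A)$, as otherwise $Z=0$. Define

$$G(t)=m(\{x\in A:f(x)<t\}),\qquad S=\{x\in A:G(f(x))<w\}.$$

We first show that $m(S)\ge w$. This is clear if $S=A$. Otherwise let $t$ be the infimum of $f$ on $A\setminus S$. If it is attained, then $G(t)\ge w$ and $S$ contains $\{x\in A:f(x)<t\}$. If it is not attained, then $S$ contains $\{x\in A:f(x)\le t\}$. The measure of this set is $\lim_iG(f(y_i))\ge w$, where $y_i\in A\setminus S$ and $f(y_i)\downarrow t$.

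Suppose iteration $k$ is counted by $Z$. Then $G(f(z_k))\ge w$, so $f<f(z_k)$ on $S$ because $G$ is non-decreasing. Hence $\Pr(u_k\in S\mid\mathcal F_k)\ge\lambda w$. If $u_k\in S$, then $W_{k+1}(A)\le G(f(u_k))<w$, and no later iteration is counted.

If $\lambda w>1$, it follows that $Z=0$ almost surely. Otherwise, conditioning at the successive counted iterations, which are stopping times, gives $\Pr(Z>i)\le(1-\lambda w)^i$. Both claims follow. $\square$

## 4 Convergence analysis

We begin with what exploration alone provides. The first part recovers the conclusion of [14, Theorem 14] without its boundedness conditions.

**Theorem 8** *Let $f$ be Borel measurable, and let $\{z_k\}$ be generated by layered CARTopt.*

(a) *With probability one, every cluster point $z_*$ at which $f$ is lower semi-continuous has $v(z_*)=0$, and so is an essential local minimizer.*

(b) *If the iterates almost surely lie in a fixed bounded set, then $\mathbb E\,I(\epsilon)=O(1/\epsilon)$.*

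*Proof* Each point of $B(z_*,r)$ lies in some $B(z_k,r)$, so every root cube meeting $B(z_*,r)$ is eventually listed. By Lemma 5(b), $f\ge f_\infty$ almost everywhere on this ball. Lower semi-continuity at $z_*$ gives $f(z_*)\le f_\infty$, which proves (a).

In (b), all listed cubes belong to a fixed family of $q$ root cubes, for some finite $q$. Each lies in $\Omega_q$ once it is listed, and then $p_k\ge\lambda_0=2^{-q-1}/(qr^n)$ on it. Let $Z_Q(w)$ count the iterations at which $Q$ is on the list and $W_k(Q)\ge w$. The ball $B(z_k,r)$ meets at most $3^n$ root cubes, so

$$I(\epsilon)\le\sum_QZ_Q(3^{-n}\epsilon), \tag{4}$$

where the sum has $q$ terms. Lemma 7 gives $\mathbb EZ_Q(w)\le1/(\lambda_0w)$. $\square$

The hypothesis in (b) holds, for example, when $\{x:f(x)\le f(x_0)\}$ is bounded. To improve on the order $1/\epsilon$ we need one condition on $f$.

**Assumption 9** The function $f$ agrees almost everywhere with a lower semi-continuous function $\tilde f:\mathbb R^n\to[-\infty,+\infty]$.

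This covers every lower semi-continuous $f$. It also covers every $f$ that is continuous almost everywhere, with $\tilde f$ the lower semi-continuous envelope. The assumption is used only in the next lemma.

**Lemma 10** *Under Assumption 9, with probability one each layer is reset only finitely often.*

*Proof* Each $u_k$ has a density, so almost surely $f(u_k)=\tilde f(u_k)$ for all $k$. Consider a run on which this and the conclusions of Lemma 5 hold. Suppose layer $j$ is reset infinitely often, and write $\Omega=\Omega_j^\infty$. After the $i$th reset its level is $i$ and its threshold is some $\tau_i$, where $\tau_i\downarrow f_\infty$.

First suppose $\{x\in\Omega:f(x)\le f_\infty\}$ has positive measure. By Lemma 5(c), $\tau_i=f_\infty$ for some $i$. No $u_k$ has $f(u_k)<f_\infty$, so $\mathcal L_j$ stays empty after the $i$th reset. There is then no further reset, a contradiction.

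Now suppose that this set has measure zero. The sets

$$P_i=\{x\in\overline\Omega:\tilde f(x)\le\tau_i\}$$

are compact and decreasing. Their intersection $P=\{x\in\overline\Omega:\tilde f(x)\le f_\infty\}$ has measure zero, since $\tilde f=f$ almost everywhere and $m(\overline\Omega\setminus\Omega)=0$. Choose an open set $O\supseteq P$ with $m(O)<4^{-j}r^n$. By compactness, $P_{i_0}\subseteq O$ for some $i_0$. Again by compactness, there is an $i\ge i_0$ such that every cube of level $i$ meeting $P_{i_0}$ lies in $O$.

Between the $i$th reset and the next one, every cube added to $\mathcal L_j$ has level $i$ and contains a point $u_k\in P_i\subseteq P_{i_0}$. Thus $\mathcal L_j\subseteq O$ and the budget is not exceeded. The next reset never occurs, again a contradiction. $\square$

Once a layer has stopped resetting, exploration finds every cube in which improvement is possible on a set of positive measure, however small.

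**Lemma 11** *Under Assumption 9, the following holds with probability one. For every root cube $Q$ that is ever listed and every $\lambda>0$, all sufficiently late iterations are $(Q,\lambda)$-dense.*

*Proof* Consider a run on which the conclusions of Lemmas 5 and 10 hold. Choose $j$ with $Q\subseteq\Omega_j^\infty$ and $2^{j-1}r^{-n}\ge\lambda$. From some iteration on, $\ell_j$ and $t_j$ are constant and $\mathcal L_j$ can only grow.

Let $C\subseteq Q$ be a cube of this final level with $m(\{x\in C:f(x)<t_j\})>0$. For some rational $q<t_j$, the set $\{x\in C:f(x)<q\}$ also has positive measure. Lemma 5(a) shows that $C$ is eventually added to $\mathcal L_j$ permanently.

There are finitely many such cubes. Hence $\mathcal L_j$ eventually contains almost all of $\{x\in Q:f(x)<t_j\}$. Since $f(z_k)\le t_j$, the claim follows from (3). $\square$

We can now prove the main result. Here $\mathbf 1$ denotes an indicator.

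**Theorem 12** *Let Assumption 9 hold, and let $\{z_k\}$ be generated by layered CARTopt.*

(a) *For every $R>0$, $\ k\,v(z_k)\mathbf 1\{\|z_k\|\le R\}\to0$ in probability.*

(b) *With probability one, for every $R>0$ and every cluster point $z_*$, both*

$$v(z_k)\mathbf 1\{\|z_k\|\le R\}\quad\text{and}\quad m(\{x\in B(z_*,r):f(x)<f(z_k)\})$$

*are $o(k^{-1}\log\log k)$.*

(c) *If the iterates almost surely lie in a fixed bounded set, then $\epsilon\,\mathbb E\,I(\epsilon)\to0$ as $\epsilon\to0$.*

*The indicators may be omitted if $\{z_k\}$ is almost surely bounded.*

*Proof* Fix a root cube $Q$, and let $E_Q$ be the event that it is ever listed. For positive integers $\lambda$ and $K$, let $H_{\lambda,K}$ be the event that every iteration $k\ge K$ is $(Q,\lambda)$-dense. These events increase with $K$, and Lemma 11 gives

$$\Pr(E_Q\setminus H_{\lambda,K})\to0\quad\text{as }K\to\infty. \tag{5}$$

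If $H_{\lambda,K}$ occurs and $W_k(Q)\ge w$ for some $k\ge K$, then all of the iterations $K,\dots,k$ are counted in Lemma 7. Therefore

$$\Pr\bigl(H_{\lambda,K}\cap\{W_k(Q)\ge w\}\bigr)\le e^{-\lambda w(k-K)}. \tag{6}$$

Taking $w=s/k$ with $s>0$ gives

$$\limsup_{k\to\infty}\Pr\bigl(E_Q\cap\{kW_k(Q)\ge s\}\bigr)\le\Pr(E_Q\setminus H_{\lambda,K})+e^{-\lambda s}.$$

Letting $K\to\infty$ and then $\lambda\to\infty$, we obtain

$$k\,W_k(Q)\mathbf 1_{E_Q}\to0\quad\text{in probability}. \tag{7}$$

Next take $k=2^i$ and $w=4\log i/(\lambda2^i)$ in (6), with $i\ge2$. The right side is at most $i^{-2}$ once $2^i\ge2K$. By the Borel–Cantelli lemma, almost surely on $H_{\lambda,K}$ we have $W_{2^i}(Q)<4\log i/(\lambda2^i)$ for all large $i$. For $2^i\le k<2^{i+1}$, monotonicity then gives $kW_k(Q)\le8\lambda^{-1}\log i$. Thus $\limsup_k kW_k(Q)/\log\log k\le8/\lambda$ almost surely on $H_{\lambda,K}$. Using (5) for every $\lambda$,

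$$\frac{k\,W_k(Q)}{\log\log k}\mathbf 1_{E_Q}\to0\quad\text{almost surely}. \tag{8}$$

Now

$$v(z_k)\mathbf 1\{\|z_k\|\le R\}\le\sum_QW_k(Q)\mathbf 1_{E_Q},$$

where the sum is over the finitely many root cubes meeting $B(0,R+r)$. Also, for every cluster point $z_*$, the ball $B(z_*,r)$ is covered by finitely many listed cubes. Since there are countably many root cubes, (7) and (8) prove (a) and (b). If the iterates are almost surely bounded, then $\Pr(\sup_k\|z_k\|>R)\to0$ as $R\to\infty$, which removes the indicators.

For (c), use the notation of (4). For $0<w\le1$ and $s>0$, Lemma 7 gives

$$\Pr(wZ_Q(w)>s)\le e^{-\lambda_0w\lfloor s/w\rfloor}\le e^{-\lambda_0(s-1)}.$$

Moreover, if $wZ_Q(w)>s$, then $E_Q$ occurs and $W_k(Q)\ge w$ at $k=\lfloor s/w\rfloor+1$, so that $kW_k(Q)>s$. By (7), the probability of this tends to zero as $w\to0$ with $s$ fixed. Dominated convergence yields

$$w\,\mathbb EZ_Q(w)=\int_0^\infty\Pr(wZ_Q(w)>s)\,ds\to0,$$

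and (c) follows from (4). $\square$

When $r$ is large the method is a global one, and it can be compared directly with PRS.

**Corollary 13** *Let Assumption 9 hold, and suppose $\{x:f(x)<\infty\}$ has diameter less than $r$. Put $\mu(t)=m(\{x:f(x)<t\})$ and $\tau(t)=\inf\{k:f(z_k)<t\}$. Then $\mu(t)\,\mathbb E\tau(t)\to0$ whenever $\mu(t)\to0$ through positive values.*

*Proof* The iterates lie in the bounded set where $f$ is finite. For $k<\tau(t)$ we have $v(z_k)=\mu(f(z_k))\ge\mu(t)$. Hence $\tau(t)\le1+I(\mu(t))$, and Theorem 12(c) applies. $\square$

On a box of volume $b$ containing the feasible set, PRS needs exactly $b/\mu(t)$ evaluations on average to get below $t$. In the setting of Corollary 13, the ratio of the expected costs of layered CARTopt and PRS therefore tends to zero.

## 5 Limits on the rate

### 5.1 Bounded sampling densities

We first explain why CARTopt has been modified. The proof of [14, Theorem 14] rests on a lower bound for the sampling density near $z_k$, and such a bound gives the order $1/\epsilon$.

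To see this, suppose that the iterates lie in a fixed bounded set, and that each iteration draws a point with conditional density at least $\lambda$ on $B(z_k,2r)$. Cover the bounded set by finitely many sets of diameter less than $r$. If $z_k$ lies in one of them, its open $r$-neighborhood $A$ satisfies $B(z_k,r)\subseteq A\subseteq B(z_k,2r)$. Lemma 7 uses only (2), so it gives $\mathbb E\,I(\epsilon)=O(1/\epsilon)$.

However, CARTopt draws its batches from boxes whose sides are at least a fixed multiple of $\delta$. Their conditional densities are thus bounded above by a constant $\Lambda$. Take $f(x)=\|x\|$ and $w\le m(B(0,r/2))$. The set where $v<w$ is a ball of volume $w$, so the probability that one of $k$ batch points lies in it is at most $k\Lambda w$. These batches cannot supply a rate of $o(1/k)$. We make no claim about the further points that CARTopt tests on faces of unbounded sub-regions.

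### 5.2 Randomly ranked cells

The remaining bounds apply to all methods. A *method* generates points $x_1,x_2,\dots$, where $x_k$ is a measurable function of a random seed and the earlier points and function values. We credit it with the least descent volume it has encountered,

$$v_k=\min_{i\le k}v(x_i).$$

The following form of the iterated logarithm for minima [13] is proved in the Appendix.

**Lemma 14** *Let $K\ge16$ be an integer and let $0<\eta<1$. There are integers $M_0\ge K'\ge K$ with the following property. Let $M\ge M_0$, let $\rho_1,\dots,\rho_M$ be a uniformly random permutation of $1,\dots,M$, and put $\sigma_k=(\min_{i\le k}\rho_i-1)/M$. Then*

(a) *with probability at least $1-\eta$, $\ \sigma_k>\log\log k/(4k)$ for some $k\in[K,K']$; and*

(b) *$\Pr(\sigma_K<c/K)\le c+\eta$ for every $c>0$.*

The lemma is applied as follows. Suppose $M$ disjoint cells are ranked by a uniformly random permutation, independent of all other randomness. Suppose also that, given the other randomness, the objective value at $x$ is determined by $x$ and the rank of the cell containing $x$, if there is one.

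List the cells in the order in which $x_1,\dots,x_{K'}$ first enter them, and append the rest in a fixed order. Each cell in this list is determined by the other randomness and the ranks of its predecessors. The listed ranks therefore form a uniformly random permutation. With $\sigma_k$ defined from this permutation, every cell $C$ entered by $x_1,\dots,x_k$ has a rank $\rho(C)$ satisfying

$$(\rho(C)-1)/M\ge\sigma_k\qquad(k\le K'). \tag{9}$$

Both constructions start from a radial function $g\in C^\infty$ which is zero for $\|x\|\le r/4$, and increases strictly to infinity with $\|x\|$ beyond that radius. Fix a half-open cube $D_1$ with closure in $B(0,r/4)$. Our objectives satisfy $f\le g$, with equality outside $D_1$. It follows that

$$D_1\subseteq B(x,r)\ \text{ if }\|x\|\le r/2,\qquad v(x)\ge m(D_1)\ \text{ if }\|x\|>r/2. \tag{10}$$

For the second claim, note that $\mathfrak E(x,r)$ contains the open ball of radius $r/4$ centered at $x-rx/(4\|x\|)$.

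### 5.3 Smooth objectives

**Theorem 15** *Let $a_k>0$ with $a_k\to0$. For every method there are a function $f\in C^\infty(\mathbb R^n)$, with bounded sublevel sets and a unique global minimizer, and a fixed sequence $K_j\to\infty$, such that with probability one*

$$\lim_{j\to\infty}\frac{K_jv_{K_j}}{a_{K_j}}=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{k\,v_k}{a_k\log\log k}=\infty.$$

*Proof* We construct a random $f$ in stages, starting from $f_0=g$ and $c_1=0$. At stage $j$ we have a half-open cube $D_j$ of non-random size, on which $f_{j-1}$ equals its global minimum $c_j$.

Put $d_j=2^{-n}m(D_j)$. Choose $K_j\ge\max\{16,j\}$ such that

$$a_k\le2^{-j}d_j/j\quad\text{for all }k\ge K_j.$$

Apply Lemma 14 with $K=K_j$ and $\eta=2^{-j}$ to obtain $K_j'$ and $M_0$, and let $M_j\ge M_0$ be the $n$th power of an integer. Divide $D_j$ into $M_j$ congruent half-open cubic cells. Rank them, by their positions within $D_j$, using a new independent uniformly random permutation.

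The *core* of a cell is the concentric half-open cube with half its side. The cores have total volume $d_j$. For each cell $C$, let $\psi_C$ be a translated and scaled copy of one fixed smooth function, with values in $[0,1]$, equal to one on the core, and supported in the interior of $C$. Set

$$f_j=f_{j-1}-\gamma_j\sum_C\Bigl(1-\frac{\rho(C)-1}{M_j}\Bigr)\psi_C.$$

Here $\gamma_j>0$ is non-random, and so small that $f_j-f_{j-1}$ and its partial derivatives of order at most $j$ are bounded by $2^{-j}$. Let $D_{j+1}$ be the core of the cell of rank one. On it, $f_j$ equals its global minimum $c_{j+1}=c_j-\gamma_j$, so the construction can continue.

The limit $f=\lim_jf_j$ is infinitely differentiable and has bounded sublevel sets. It satisfies $f\le f_j$, with equality outside $D_{j+1}$. The closure of $D_{j+1}$ lies in $D_j$, so these cubes have exactly one common point, at which $f=\lim_jc_j$. Any other point lies outside some $D_{j+1}$ and has value at least $c_{j+1}$. The global minimizer is therefore unique.

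Fix $j$. If $x\notin D_j$, then $f(x)\ge c_j$, while $f<c_j$ on every core of stage $j$. By (10), $v(x)\ge d_j$. If $x$ lies in a cell of rank $\rho\ge2$, then $f(x)=f_j(x)$ exceeds the values of $f$ on the cores of the $\rho-1$ cells of smaller rank. Thus $v(x)\ge d_j(\rho-1)/M_j$, an inequality that is trivial for $\rho=1$.

Given the seed and the permutations of all other stages, $f(x)$ is determined by $x$ and the rank of its stage $j$ cell. Hence (9) applies and gives

$$v_k\ge d_j\sigma_k\qquad(k\le K_j').$$

Use Lemma 14 with $c=2^{-j}$. With probability at least $1-3\cdot2^{-j}$, we have $K_jv_{K_j}\ge2^{-j}d_j\ge ja_{K_j}$, and also

$$kv_k\ge\tfrac14d_j\log\log k\ge\tfrac14ja_k\log\log k\quad\text{for some }k\ge K_j.$$

By the Borel–Cantelli lemma, both hold for all large $j$, almost surely with respect to the permutations and the seed. Fubini's theorem gives a fixed choice of the permutations for which they hold for almost every seed. $\square$

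Theorem 15 also shows that Theorem 12(c) is sharp. Let $b(\epsilon)>0$ tend to zero with $\epsilon$, and take

$$a_k=\min\Bigl\{1,\sup_{\epsilon\le1/k}b(\epsilon)\Bigr\}^{1/2},\qquad\epsilon_j=a_{K_j}/K_j.$$

The expected number of evaluations needed to reach $v<\epsilon_j$ is at least $(1-o(1))a_{K_j}/\epsilon_j$, whereas $b(\epsilon_j)\le a_{K_j}^2$ for large $j$. This number is therefore not $O(b(\epsilon)/\epsilon)$.

### 5.4 Objectives that are not lower semi-continuous

In [14], lower semi-continuity serves to compare $f(z_*)$ with $f_\infty$. The next result shows that it also affects the attainable rate.

**Theorem 16** *There is a $c>0$, depending only on $n$ and $r$, with the following property. For every method there is a real valued upper semi-continuous $f$, bounded below and with bounded sublevel sets, such that*

$$\limsup_{k\to\infty}\Pr(kv_k\ge c)\ge\tfrac12\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{k\,v_k}{\log\log k}\ge c\quad\text{almost surely}.$$

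*Proof* Let $c=m(D_1)/4$ and $\theta_1=1$. Given $\theta_j$, choose $K_j\ge\max\{16,j\}$ such that $k^{-1}\log\log k\le\theta_j/2$ for all $k\ge K_j$. Obtain $K_j'$ and an $n$th power $M_j\ge M_0$ from Lemma 14 with $\eta=2^{-j}$, and set $\theta_{j+1}=2^{-j}/M_j$. Since $\log\log16>1$,

$$M_j\ge K_j'\ge K_j\ge2/\theta_j,\qquad\theta_{j+1}\le\theta_j/2,\qquad K_j'\sum_{i>j}\theta_i\le2^{1-j}. \tag{11}$$

At stage $j$, divide $D_1$ itself into $M_j$ congruent half-open cubic cells, ranked by an independent uniformly random permutation. Call a cell $C$ active if $\rho(C)\le\theta_jM_j$. Let $\varphi_j$ equal $\rho(C)/M_j$ on the interior of each active cell $C$, and equal one elsewhere. Define

$$f=g-1+\inf_i\varphi_i,\qquad F_j=g-1+\min_{i\le j}\varphi_i.$$

Each $\varphi_i$ is upper semi-continuous, and hence so is $f$. Also $g-1\le f\le g$, and $f=g$ outside $D_1$.

Run the method on $F_j$. This run is independent of the later stages, and a given point lies in an active cell of stage $i$ with probability at most $\theta_i$. By (11), with probability at least $1-2^{1-j}$ none of its first $K_j'$ points lies in an active cell of a later stage. On this event, $f=F_j$ at those points, so the runs on $f$ and $F_j$ with the same seed agree for $K_j'$ evaluations.

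Work on this event, and let $x$ be one of those points. For $i<j$ we have $\varphi_i\ge1/M_i\ge\theta_j$. If $x$ lies in a stage $j$ cell of rank $\rho$, then

$$f(x)+1\ge\min\{\rho/M_j,\theta_j\}.$$

Every stage $j$ cell of rank less than $\min\{\rho,\theta_jM_j\}$ is active, and $f<f(x)$ on its interior. There are at least $\min\{\rho,\theta_jM_j\}-1$ such cells. If $x\notin D_1$, then $f(x)+1\ge1$ and the same count holds with $\rho=M_j$. Applying (9) to the run on $F_j$, and using (10) and (11), we get

$$v_k\ge m(D_1)\min\{\sigma_k,\theta_j/2\}\qquad(k\le K_j').$$

By Lemma 14(a), with probability at least $1-3\cdot2^{-j}$ there is a $k\ge K_j$ with $kv_k\ge c\log\log k$. The Borel–Cantelli lemma and Fubini's theorem give the second assertion for almost every $f$.

Lemma 14(b), with constant $1/2$, gives $\Pr(K_jv_{K_j}\ge c)\ge\frac12-3\cdot2^{-j}$ under the joint law of $f$ and the seed. By the reverse Fatou lemma, $\limsup_j\Pr(K_jv_{K_j}\ge c\mid f)$ has mean at least $1/2$. It is therefore at least $1/2$ for a set of $f$ of positive probability, and so some $f$ satisfies both assertions. $\square$

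In particular, the order $1/\epsilon$ in Theorem 8(b) cannot be improved for general Borel functions.

## 6 Conclusion

With one further evaluation per iteration, the convergence theorem for CARTopt becomes a rate theorem. For lower semi-continuous objectives and bounded iterates, the descent volume is $o(1/k)$ in probability and $o(k^{-1}\log\log k)$ almost surely. The gain comes from the fact that closed sublevel sets shrinking to a null set have finite covers of small volume, which a layer finds after finitely many resets. No method attains a prescribed faster rate on all smooth functions, and no method attains these rates on all Borel functions.

The results are asymptotic. The point at which the gain appears depends on $f$, and Theorem 15 shows that this is unavoidable. The storage used by the layers is not bounded in advance, and their numerical performance has not been tested.

## Appendix

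*Proof of Lemma 14* Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let $Y_k=\min_{l\le k}U_l$. For $i\ge5$, put $k_i=(i!)^3$ and $s_i=\log i/(2k_i)$. Then $\log k_i\le3i\log i\le i^2$, so $s_i\ge\log\log k_i/(4k_i)$.

For $i\ge6$, the events $\{U_l>s_i\text{ for all }k_{i-1}<l\le k_i\}$ are independent. Their probabilities are at least $e^{-2s_ik_i}=1/i$, so almost surely infinitely many occur. Also,

$$\Pr(Y_{k_{i-1}}\le s_i)\le k_{i-1}s_i=\frac{\log i}{2i^3},$$

which is summable. Hence almost surely $Y_k>\log\log k/(4k)$ for infinitely many $k$.

Choose $K'$ so that this inequality holds for some $k\in[K,K']$ with probability greater than $1-\eta$. This event defines an open subset of $[0,1]^{K'}$. As $M\to\infty$, the vector $((\rho_i-1)/M)_{i\le K'}$ converges in distribution to $(U_i)_{i\le K'}$. Part (a) follows for all large $M$.

Finally, at most $cM/K+1$ ranks $\rho$ satisfy $(\rho-1)/M<c/K$. A union bound gives $\Pr(\sigma_K<c/K)\le c+K/M$, and (b) follows when $M\ge K/\eta$. $\square$
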